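# Posterior risk of semi-modular inference with valid credible intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-modular posteriors let a suspect module inform a parameter that it shares with a trusted module. Frazier and Nott measured their accuracy by posterior risk, and left minimaxity and coverage open. We ask how small posterior risk can be if all equal-tailed credible intervals for linear functions of the shared parameter must have at least nominal asymptotic coverage, whatever data the suspect module supplies. We consider regular two-module models with independent samples, local misspecification and quadratic loss for the shared parameter. We show that coverage is preserved when half of the cut posterior is moved by an arbitrary Markov kernel that depends on the suspect data. No posterior with valid intervals has less than half the risk of the cut posterior, and this constant is sharp. Such a posterior can dominate the cut posterior, uniformly in the local value of the shared parameter, if and only if the suspect module is informative in at least three directions. When the loss and information matrices are simultaneously diagonalizable, we find the exact minimax risk at correct specification. In that case, as the effective dimension grows, one James–Stein kernel attains the optimal risk reduction over an ellipsoid of misspecifications for all radii at once.

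## 1 Introduction

Many Bayesian models join a trusted module to one whose specification is in doubt. Cutting feedback protects the shared parameter by learning it from the trusted module alone (Liu et al., 2009; Plummer, 2015). Its credible intervals are then asymptotically valid however poor the second module is, but they use none of that module's information. Semi-modular inference (Carmona and Nicholls, 2020) restores part of the feedback; see Kock et al. (2026) for a recent development.

Frazier and Nott (2023), hereafter FN, compare these methods under local misspecification. Their criterion is the posterior risk, or P-risk, which is the expected loss of a posterior draw. They pool the cut and full posteriors with a James–Stein weight and give a trace condition for improvement on the cut. They leave minimaxity open, remark that their credible sets are not calibrated, and defer the study of coverage. This raises the question of how much P-risk can be saved while keeping the cut posterior's coverage guarantee.

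We make three contributions, for regular models with two independent samples and quadratic loss on the shared parameter. Call a posterior *calibrated* if its equal-tailed intervals are asymptotically valid at every level, for every linear function of that parameter, and for every value of the suspect data.

First, we construct a large class of calibrated posteriors. Draw from the cut posterior and, with probability one half, move the draw in any way that depends only on the draw and the suspect data. The probability one half cannot be increased.

Second, we prove lower bounds for all calibrated posteriors. Their P-risk is at least half that of the cut posterior, and it obeys an inequality of van Trees type.

Third, we match these bounds to the construction. Calibrated domination of the cut posterior, uniform in the local parameter, is possible exactly when the information in the second module has rank at least three. No trace condition is needed. When the loss and information matrices are simultaneously diagonalizable, we determine the minimax risk exactly at correct specification. Over ellipsoids of misspecification, we determine the optimal risk reduction up to a factor that tends to one with the effective dimension.

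The closest earlier work concerns confidence intervals. Pratt (1961, 1963) minimized the prior expected length of an exact interval for a normal mean. Yu and Hoff (2018), Hoff (2022) and Cortinovis and Caron (2024) developed adaptive and robust versions, known as FAB procedures. These intervals are built for one scalar parameter at a time. Our construction recovers them for a scalar parameter with a normal prior, and our first lower bound is a Neyman–Pearson argument in Pratt's style. Other shrinkage procedures control the coverage of one joint set (Casella and Hwang, 2012) or coverage averaged over coordinates (Armstrong et al., 2022). We know of no earlier joint distribution that has valid intervals for all linear functions and dominates the unshrunk distribution in fixed dimension, or of matching lower bounds. Our shrinkage steps follow Berger (1976) and Green and Strawderman (1991), and our minimax formulation follows Hansen's (2016) treatment of point estimators.

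Section 2 gives the framework, Section 3 the construction and Section 4 the risk bounds. Section 5 concludes. The theorems are proved in the appendices.

## 2 Setup and Discussion of Calibration

### 2.1 Setup

We use the two-module system of Plummer (2015). The samples $x=x_{1:n}$ and $y=y_{1:n}$ are independent, with assumed likelihoods $f_1(x\mid\theta_1)$ and $f_2(y\mid\theta_1,\theta_2)$. The first is correctly specified, and interest lies in $\theta_1\in\mathbb R^d$.

We work in the local coordinate $t=\sqrt n(\theta_1-\theta_{1,0})$ and write $h$ for its true value. The law of $x$ is then $P_n^h$. A *posterior* is any sequence $\Pi=(\Pi_n)$ of Markov kernels $\Pi_n(dt\mid x,y)$. The cut posterior $\Pi_{\rm cut}$ is the Bayesian posterior from the first module.

Let $V$ be the inverse Fisher information of the first module. Let $J$ be the information for $\theta_1$ in the second module after eliminating $\theta_2$. In FN's notation, $V=\mathcal I_{p(11)}^{-1}$ and $J=\mathcal I_{11.2}-\mathcal I_{p(11)}$. Suppose that $J$ has rank $r\ge1$, and write $J=A^\top A$ with $A$ of size $r\times d$. All families below are dominated, with jointly measurable densities, and likelihood ratios refer to absolutely continuous parts.

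**Assumption 1 (Trusted module).** There are statistics $X_n=X_n(x)$ such that, under each $P_n^h$, we have $X_n\Rightarrow N(h,V)$,
$$
\log\frac{dP_n^{h+h'}}{dP_n^h}=h'^\top V^{-1}(X_n-h)-\tfrac12h'^\top V^{-1}h'+o_p(1)\quad\text{for every }h',
$$
and $\int(1+\|t\|^2)\,|\pi_{\rm cut}(t\mid x)-N(t;X_n,V)|\,dt=o_p(1)$.

**Assumption 2 (Local misspecification).** The law of $y$ is $Q_n^g$ for some $g\in\mathbb R^r$. There are statistics $W_n=W_n(y)$ such that, under $Q_n^0$, we have $W_n\Rightarrow N(0,I_r)$ and
$$
\log\frac{dQ_n^g}{dQ_n^0}=g^\top W_n-\tfrac12\|g\|^2+o_p(1)\quad\text{for every }g.
$$

The assumed model corresponds to $g=Ah$. We write $g=Ah+\beta$, so that $\beta$ measures the misspecification.

**Remark 1.** These are the usual local asymptotic normality and Bernstein–von Mises properties of regular models (van der Vaart, 1998, Chapters 7 and 10). One may take $Q_n^g$ to be $f_2$ at the parameter $\theta_0+n^{-1/2}(A^+g,\,-\mathcal I_{22}^{-1}\mathcal I_{21}A^+g)$, where $A^+$ is the pseudoinverse. Then $A^\top W_n$ is the normalized efficient score of the second module. To first order, this is FN's local perturbation taken in the direction of that score.

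### 2.2 Calibrated posteriors

For $u\ne0$, define
$$
q_\pm(h)=\Pi_n\{\pm u^\top(t-h)\ge0\mid x,y\},\qquad p_n(h)=2\min\{q_+(h),q_-(h)\}.
$$
The equal-tailed $1-\alpha$ credible interval for $u^\top t$ misses $u^\top h$ exactly when $p_n(h)<\alpha$.

**Definition.** A posterior is *calibrated* if, for all $h$, $u\neq0$ and $\alpha\in(0,1)$,
$$
\limsup_{n\to\infty}\ \sup_y\ P_n^h\{p_n(h)<\alpha\}\le\alpha .
$$
It is *locally calibrated* if $\limsup_n(P_n^h\otimes Q_n^g)\{p_n(h)<\alpha\}\le\alpha$ for all such $h,u,\alpha$ and all $g$.

Calibration is equivalent to asymptotic validity under every sequence of laws for $y$, independent of $x$. It therefore covers gross misspecification and implies local calibration. The cut posterior has this property. Both definitions allow conservative coverage.

#### Motivating example: biased mean

Consider FN's biased mean example with known variances and a flat prior. Here $V=I_d$ and $J=\kappa I_d$ for some $\kappa>0$, and the data reduce to independent statistics
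$$
X\sim N(h,I_d),\qquad W\sim N(\sqrt\kappa\,h+\beta,I_d).
$$
The cut posterior is $N(X,I_d)$. The full posterior is $N\{Y,I_d/(1+\kappa)\}$, with $Y=(X+\sqrt\kappa W)/(1+\kappa)$. FN's Section 3.2 gives the full posterior the weight
$$
\widetilde\omega=\min\left\{1,\frac{d(1+\kappa)}{\|W-\sqrt\kappa X\|^2}\right\}.
$$

Take $\beta=(d^{1/4},0,\dots,0)^\top$ and let $d\to\infty$. By the law of large numbers, $\widetilde\omega\to1$ in probability, while $Y_1-h_1\to\infty$. Hence the coverage of the interval for $h_1$ tends to zero at every level. A shrinkage weight chosen for total accuracy can thus remove all protection for an individual parameter.

## 3 Calibrated Semi-Modular Inference

Let $K_n(dt'\mid t,y)$ be any Markov kernel. Define the *half-cut posterior*
$$
\Pi_n(\cdot\mid x,y)=\frac12\Pi_{\rm cut}(\cdot\mid x)+\frac12\int K_n(\cdot\mid t,y)\,\Pi_{\rm cut}(dt\mid x).\tag{1}
$$
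The kernel may use the suspect data freely, but it sees the trusted data only through one cut draw.

**Theorem 1.** *Under Assumption 1, every half-cut posterior is calibrated. If the weights in (1) are replaced by $1-\omega$ and $\omega$, with $\omega>1/2$, then for some kernel the posterior is not calibrated.*

No assumption on the second module is used. The immediate bound $\Pi_n\ge\Pi_{\rm cut}/2$ only gives non-coverage at most $2\alpha$, and the theorem removes the factor two.

### 3.1 Shrinkage-based half-cut posteriors

Asymptotically, a cut draw has sampling distribution $N(h,2V)$. The best linear correction to it under correct specification is
$$
D(t,W)=HA^\top(W-At),\qquad H=(\tfrac12V^{-1}+J)^{-1}.
$$
Let $S:\mathbb R^d\to\mathbb R^d$ be bounded and continuous. We write $\Pi^S$ for the half-cut posterior whose kernel moves $t$ to $t+S_n(t,y)$. Here $S_n$ is any uniformly bounded sequence of statistics satisfying, for every $M$,
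$$
\sup_{\|t\|\le M}\|S_n(t,y)-S\{D(t,W_n)\}\|=o_p(1)\quad\text{under }Q_n^0.\tag{2}
$$
The choice $S_n=S\{D(t,W_n)\}$ always qualifies. Condition (2) also permits versions that do not use $\theta_0$: in a smooth model, $A^\top(W_n-At)$ is approximated by the second module's normalized profile score at the draw, and $V$ and $J$ can be estimated there. Errors in these approximations do not affect Theorem 1.

Let $\Upsilon$ be a positive definite loss matrix, and write $\|z\|_\Upsilon^2=z^\top\Upsilon z$. Put
$$
\Sigma=2V-H=2HJV,\qquad k=\frac{\operatorname{tr}\Upsilon\Sigma}{\lambda_{\max}(\Upsilon\Sigma)}.
$$
The matrix $\Sigma$ has rank $r$, and $k\le r$ is an effective dimension. We use James–Stein steps
$$
S(D)=\min\left\{1,\frac{\gamma}{\|BD\|_\Upsilon^2}\right\}BD\tag{3}
$$
with one of two choices:

- **(a)** If $k>2$, take $B=I_d$ and $\gamma=(1-2/k)\operatorname{tr}\Upsilon\Sigma$.
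- **(b)** If $r\ge3$, take $B=\Upsilon^{-1/2}(\Upsilon^{1/2}\Sigma\Upsilon^{1/2})^+\Upsilon^{1/2}$ and $\gamma=r-2$.

### 3.2 Example: biased mean

In the example of Section 2, the full posterior is the image of the cut posterior under the kernel
$$
N\left\{\frac{t+\sqrt\kappa W}{1+\kappa},\ \frac{\kappa}{(1+\kappa)^2}I_d\right\}.
$$
Mixing this kernel with the identity shows that, in this model, every linear pool with constant weight at most $1/2$ on the full posterior is calibrated.

For $d=1$ and the map $t\mapsto t+D(t,W)$, formula (1) gives
$$
p_n(h)=1-|\Phi(Z+b)-\Phi(-Z)|,\qquad Z=h-X,\quad b=2\kappa h-2\sqrt\kappa W.
$$
This is the FAB $p$-value of Hoff (2022) for the prior $N(W/\sqrt\kappa,1/\kappa)$. Pratt's intervals are therefore the credible intervals of one particular half-cut posterior.

## 4 The P-risk of Calibrated Posteriors

With $\mathbb E_{h,\beta}$ denoting expectation under $P_n^h\otimes Q_n^{Ah+\beta}$, define
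$$
R(\Pi;h,\beta)=\lim_{\nu\to\infty}\limsup_{n\to\infty}\mathbb E_{h,\beta}\min\left\{\int\|t-h\|_\Upsilon^2\,\Pi_n(dt\mid x,y),\ \nu\right\}.
$$
This is FN's trimmed P-risk with an upper limit in place of a lower limit. For every $\Pi^S$ the limit in $n$ exists. The cut posterior has constant risk $R_{\rm cut}=2\operatorname{tr}\Upsilon V$.

**Remark 2.** FN's dominance proof replaces P-risk by the risk of the posterior mean. The two differ, since the cut mean has risk $\operatorname{tr}\Upsilon V$. The distinction matters in the biased mean example with $\Upsilon=I_d$. As $\|\beta\|\to\infty$, we have $\widetilde\omega\to0$ and $\widetilde\omega\|Y-h\|^2\to d\kappa/(1+\kappa)$ in probability. By Fatou's lemma, the pool's P-risk eventually exceeds $R_{\rm cut}$. We keep the posterior spread in the risk, and use none of FN's risk results.

### 4.1 Lower bounds

Write $\Upsilon=\sum_{j=1}^d\lambda_ju_ju_j^\top$, where $\lambda_j>0$ and $u_j^\top Vu_j=1$, and put $b_j=AVu_j$. Any such decomposition may be used, and $R_{\rm cut}=2\sum_j\lambda_j$.

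**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\Pi$ is locally calibrated, then $R(\Pi;h,\beta)\ge R_{\rm cut}/2$ for all $h$ and $\beta$.*

*(ii) Let $\rho$ be a probability measure on $\mathbb R^r$. Let $m$ be the density of $\rho*N(0,I_r)$, and put $F=\int\nabla m\nabla m^\top/m$. If $\Pi$ is calibrated, then*
$$
\sup_h\int R(\Pi;h,\beta)\,\rho(d\beta)\ \ge\ \sum_{j=1}^d\lambda_j\left(1+\frac1{1+2b_j^\top Fb_j}\right).\tag{4}
$$

The right side of (4) mirrors the construction (1). It averages the risk of the cut posterior and a van Trees bound for an estimator that sees only $y$ and one cut draw. However, it applies to every calibrated posterior.

**Remark 3.** Two-sided calibration is what makes improvement possible. If both one-sided credible bounds must be valid at all levels, the proof of part (i) applies with $q_\pm$ in place of $p_n$ and gives $R\ge R_{\rm cut}$.

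### 4.2 Domination of the cut posterior

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $r\ge3$ and $S$ is given by (3) with choice (b), then $\Pi^S$ is calibrated and*
$$
R(\Pi^S;h,\beta)\le R_{\rm cut}-\varepsilon(\beta)\quad\text{for all }h,\beta,\tag{5}
$$
*for a continuous function $\varepsilon>0$. The mean of $\Pi^S$ has trimmed asymptotic risk at most $\operatorname{tr}\Upsilon V-\varepsilon(\beta)/2$.*

*(ii) If $r\le2$ and a calibrated posterior satisfies the bound in (5) for a measurable $\varepsilon\ge0$, then $\varepsilon=0$ almost everywhere.*

Thus, when $r\ge3$, one posterior improves on the cut in P-risk and in point estimation while keeping its intervals valid.

### 4.3 Minimax P-risk

For $c\ge0$, define
$$
\mathcal E(c)=\{\beta:\|HA^\top\beta\|_\Upsilon^2\le c\operatorname{tr}\Upsilon\Sigma\}.
$$
On this ellipsoid, the squared bias of the correction $D$ is at most $c$ times its total variance. The guaranteed gain of a posterior, and the optimal gain, are
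$$
G(\Pi;c)=R_{\rm cut}-\sup_{h,\ \beta\in\mathcal E(c)}R(\Pi;h,\beta),\qquad G^*(c)=\sup_{\Pi\text{ calibrated}}G(\Pi;c).
$$
Finally, put $\Gamma=\frac12\operatorname{tr}\Upsilon\Sigma=\operatorname{tr}\Upsilon\{V-(V^{-1}+2J)^{-1}\}$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and let $c\ge0$.*

*(i) We have $G^*(c)\ge\Gamma/(1+c)$. If $k>2$, the step (3) with choice (a), which does not depend on $c$, satisfies*
$$
G(\Pi^S;c)\ge\Big(1-\frac2k\Big)^2\frac{\Gamma}{1+c}.
$$

*(ii) If $\Upsilon VJ=JV\Upsilon$, then*
$$
G^*(c)\le\frac{\Gamma}{1+c\,(1+2/\sqrt k)^{-3}}.
$$

The condition in (ii) says that $\Upsilon$, $V^{-1}$ and $J$ are simultaneously diagonalizable by congruence. It holds when $d=1$, and for the information losses $\Upsilon=V^{-1}$ and $\Upsilon=V^{-1}+J$. Under this condition the bounds coincide at $c=0$:
$$
\inf_{\Pi\text{ calibrated}}\ \sup_hR(\Pi;h,0)=\operatorname{tr}\Upsilon V+\operatorname{tr}\Upsilon(V^{-1}+2J)^{-1}.
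$$
If also $k>2$, choice (a) attains at least the fraction $(1-2/k)^2(1+2/\sqrt k)^{-3}$ of the optimal gain, simultaneously for all $c$. This fraction tends to one as $k\to\infty$.

For any $\Upsilon$, we have $\Gamma\to R_{\rm cut}/2$ as the smallest eigenvalue of $J$ tends to infinity. The constant in Theorem 2(i) is therefore sharp.

As an illustration, take the biased mean example with $\kappa=10$, $\Upsilon=I_d$ and $\beta=0$. Per coordinate, the cut posterior has P-risk $2$, the full posterior has $2/11$, and the calibrated minimax risk is $22/21$. Choice (a) has risk at most $1.194$ when $d=25$, and at most $1.086$ when $d=100$.

## 5 Discussion

Valid credible intervals are compatible with uniform improvement on the cut posterior, but they limit the saving in P-risk to one half. The half-cut posterior approaches this limit when the second module is informative, using only a transformation of cut draws.

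The coverage guarantee concerns two-sided intervals for $\theta_1$. We make no claim about joint credible regions or about $\theta_2$, whose cut posterior is itself biased in general. Theorems 2(ii), 3(ii) and 4(ii) use calibration for every $y$, and we do not know their sharp counterparts under local calibration alone. The exact minimax risk when $\Upsilon VJ\ne JV\Upsilon$ also remains open.

## Appendix A: Preliminary Results

Throughout the appendices, we normalize $u^\top Vu=1$ and put $v=Vu$. Then $u^\top v=v^\top V^{-1}v=1$. We write $\phi$ for the standard normal density on $\mathbb R^r$ and $\widetilde\phi$ for the $N(0,2)$ density. The following lemmas are proved in Appendix C.

**Lemma A.1.** *Let $X\sim N(h,V)$ and let $\ell:\mathbb R^d\to[0,1]$ be measurable. Put*
$$
\bar q(\xi)=\tfrac12\Phi\{u^\top(h-\xi)\}+\tfrac12\int\ell(t)N(t;\xi,V)\,dt,\qquad \bar p=2\min(\bar q,1-\bar q).
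$$
*Then $\Pr\{\bar p(X)<\alpha\}\le\alpha$ for all $\alpha\in(0,1)$.*

**Lemma A.2.** *Let $x,x'\sim P_n$ and $y\sim Q_n$ be independent. Let $p_n$ and $\Lambda_n$ be nonnegative functions of $(x,y)$. Suppose that $\limsup_n\sup_yP_n(p_n<\alpha)\le\alpha$ for all $\alpha\in(0,1)$, and that $\{\Lambda_n(x,y),\Lambda_n(x',y)\}\Rightarrow(\Lambda,\Lambda')$. Then*
$$
\liminf_n\mathbb E(p_n\Lambda_n)\ge\tfrac12\mathbb E\min(\Lambda,\Lambda').
$$

**Lemma A.3.** *Let $a,c_+,c_->0$ and $Z\sim N(0,1)$. Put $L_\pm=c_\pm e^{\pm aZ-a^2/2}$ and $\Lambda=|L_+-L_-|$, and let $\Lambda'$ be an independent copy of $\Lambda$. Then*
$$
\mathbb E\min(L_+,L_-)+\tfrac14\mathbb E\min(\Lambda,\Lambda')
=\frac{c_++c_-}2\Phi\Big(-\frac a{\sqrt2}\Big)+\frac12\int\min\{c_-\widetilde\phi(z+a),\,c_+\widetilde\phi(z-a)\}\,dz.
$$

**Lemma A.4.** *If $f$ is a smooth positive density on $\mathbb R$ with finite Fisher information $I(f)$, then*
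$$
\int_0^\infty2a\int\min\{f(s-a),f(s+a)\}\,ds\,da\ge\frac1{I(f)}.
$$

**Lemma A.5.** *Suppose that Assumptions 1 and 2 hold. Let $\mu=HA^\top\beta$ and $D\sim N(\mu,\Sigma)$. For bounded continuous $S$, put*
$$
\Delta_S(\beta)=\mathbb E\{(D-\mu)^\top\Upsilon S(D)\}-\tfrac12\mathbb E\|S(D)\|_\Upsilon^2.
$$
*Then $R(\Pi^S;h,\beta)=R_{\rm cut}-\Delta_S(\beta)$. The mean of $\Pi^S$ has trimmed asymptotic risk at most $\operatorname{tr}\Upsilon V-\Delta_S(\beta)/2$.*

**Lemma A.6.** *For the step (3), with choice (a) or (b),*
$$
\Delta_S(\beta)\ge\tfrac12\zeta\big(\mathbb E\|BD\|_\Upsilon^2\big),\qquad
\zeta(s)=\begin{cases}2\gamma-s,&s\le\gamma,\\ \gamma^2/s,&s>\gamma.\end{cases}
$$

## Appendix B: Proofs of Main Results

### Proof of Theorem 1

Fix $h$ and $u$. For each $n$ and $y$, define $\bar q$ and $\bar p$ as in Lemma A.1, with
$$
\ell(t)=K_n\{u^\top(t'-h)\le0\mid t,y\}.
$$
Let $\delta_n$ be the total variation distance between $\Pi_{\rm cut}$ and $N(X_n,V)$. It is $o_p(1)$ and does not depend on $y$. Since $|q_--\bar q(X_n)|\le\delta_n$ and $q_+\ge1-q_-$,
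$$
p_n(h)\ge\bar p(X_n)-2\delta_n.
$$

The functions $\bar p$ have a common Lipschitz constant, because $0\le\ell\le1$. Weak convergence of $X_n$ is uniform over uniformly bounded functions with a common Lipschitz constant. Placing such a function between the indicators of $\{\bar p<\alpha+\epsilon\}$ and $\{\bar p<\alpha+2\epsilon\}$ gives, for small $\epsilon>0$,
$$
\limsup_n\sup_yP_n^h\{p_n(h)<\alpha\}\le\sup_\ell\Pr\{\bar p(X)<\alpha+2\epsilon\}\le\alpha+2\epsilon.
$$
Letting $\epsilon\to0$ proves calibration.

For $\omega>1/2$, let the kernel be a point mass at some $t_0$ with $u^\top t_0>u^\top h$. Then $q_-\Rightarrow(1-\omega)U$, with $U$ uniform on $(0,1)$. The lower limit of the non-coverage probability is at least $\min[1,\alpha/\{2(1-\omega)\}]>\alpha$. ∎

### Proof of Theorem 2

Let $\Pr_{n,h,\beta}$ be the joint law of the data and a draw $t\sim\Pi_n$. Truncating each $\{u_j^\top(t-h)\}^2$ at $M^2$ and taking $\nu\ge M^2\sum_j\lambda_j$ shows that
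$$
R(\Pi;h,\beta)\ge\limsup_n\sum_j\lambda_j\int_0^M2a\,{\Pr}_{n,h,\beta}\{|u_j^\top(t-h)|\ge a\}\,da.\tag{6}
$$
We bound these tail probabilities for fixed $u=u_j$ and $a>0$. We will use $\int_0^\infty2a\,\Phi(-a/\sqrt2)\,da=1$.

**Part (i).** Keep the law $Q_n^g$ of $y$ fixed, with $g=Ah+\beta$. Let $L_n=dP_n^h/dP_n^{h+av}$. Under $P_n^{h+av}$ it converges in law to $L=e^{-aZ-a^2/2}$, with $Z\sim N(0,1)$. Taking expectations under $P_n^{h+av}\otimes Q_n^g$,
$$
{\Pr}_{n,h,\beta}\{u^\top(t-h)\ge a\}\ge\mathbb E\{q_+(h+av)L_n\}\ge\tfrac12\mathbb E\{p_n(h+av)L_n\}.
$$
Apply Lemma A.2 with the pair $(x,y)$ in the role of $x$, and a constant in the role of $y$. With primes denoting independent copies, the lower limit is at least
$$
\tfrac14\mathbb E\min(L,L')=\tfrac12\mathbb E(L;Z>Z')=\tfrac12\Phi(-a/\sqrt2).
$$
The other tail is symmetric. Fatou's lemma in (6), followed by $M\to\infty$, gives $R\ge\sum_j\lambda_j=R_{\rm cut}/2$.

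**Part (ii).** We use the shifting device of Ziv and Zakai (1969), with an extra term supplied by calibration. Give $h$ the $N(0,\sigma^2I_d)$ density $\pi_0$, and let $\beta\sim\rho$ independently. Let $\tau_n(a)$ be the resulting probability that $|u^\top(t-h)|\ge a$.

*Step 1: the marginal likelihood of $y$.* Put $m_n(y\mid h)=\int(dQ_n^{Ah+\beta}/dQ_n^0)\,\rho(d\beta)$. We claim that, for each $h$ and under $Q_n^0$,
$$
m_n(y\mid h)=m(W_n-Ah)/\phi(W_n)+o_p(1).\tag{7}
$$
For fixed $g$, the ratios $dQ_n^g/dQ_n^0$ have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable. Also, $\phi(W_n-g)/\phi(W_n)\le e^{\|W_n\|^2/2}$. Hence
$$
\mathbb E\left\{\left|\frac{dQ_n^g}{dQ_n^0}-\frac{\phi(W_n-g)}{\phi(W_n)}\right|;\ \|W_n\|\le M\right\}
$$
tends to zero and is bounded by $1+e^{M^2/2}$. Dominated convergence in $\beta$ and tightness of $W_n$ give (7).

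*Step 2: calibration at the midpoint.* Define
$$
L_{n,\pm}=\pi_0(h\pm av)\,m_n(y\mid h\pm av)\,\frac{dP_n^{h\pm av}}{dP_n^h}.
$$
Write the true parameter as $h-av$ in the upper tail and as $h+av$ in the lower tail. With expectations under $P_n^h\otimes Q_n^0$, this gives
$$
\tau_n(a)\ge\int\mathbb E\{q_+(h)L_{n,-}+q_-(h)L_{n,+}\}\,dh.
$$
Since $q_++q_-\ge1$ and $q_\pm\ge p_n/2$,
$$
q_+L_{n,-}+q_-L_{n,+}\ge\min(L_{n,+},L_{n,-})+\tfrac12p_n|L_{n,+}-L_{n,-}|.
$$
By (7) and Assumption 1, the pair $L_{n,\pm}$ converges in law to $c_\pm e^{\pm aZ-a^2/2}$. Here $Z\sim N(0,1)$ is independent of $W\sim N(0,I_r)$, and
$$
c_\pm=\pi_0(h\pm av)\,m\{W-A(h\pm av)\}/\phi(W).
$$
The convergence holds jointly with that for an independent copy of $x$ and the same $y$.

Apply Fatou's lemma to the first term and Lemma A.2 to the second. Then apply Lemma A.3 conditionally on $W$, and Fatou's lemma in $h$. Since $\int\mathbb Ec_\pm\,dh=1$, the substitution $z=\xi-u^\top h$ yields
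$$
\liminf_n\tau_n(a)\ge\Phi\Big(-\frac a{\sqrt2}\Big)+\frac12\int\min\{f(h-av,w,\xi),f(h+av,w,\xi)\}\,dh\,dw\,d\xi,\tag{8}
$$
where $f$ is the probability density
$$
f(h,w,\xi)=\pi_0(h)\,m(w-Ah)\,\widetilde\phi(\xi-u^\top h).
$$

*Step 3: Fisher information.* Write $h=h_\perp+sv$ with $u^\top h_\perp=0$. Under $f$, let $f_O$ be the conditional density of $s$ given $O=(h_\perp,w,\xi)$. The integral in (8) equals
$$
\mathbb E\int\min\{f_O(s-a),f_O(s+a)\}\,ds.
$$
The derivative of $\log f$ along $v$ is a sum of three independent centered scores. With $b=Av$,
$$
\mathbb EI(f_O)=\|v\|^2/\sigma^2+b^\top Fb+\tfrac12.
$$
Lemma A.4 and Jensen's inequality now give
$$
\int_0^\infty2a\liminf_n\tau_n(a)\,da\ge1+\frac1{1+2b^\top Fb+2\|v\|^2/\sigma^2}.\tag{9}
$$

Integrate (6) against $\pi_0\otimes\rho$. The integrands are bounded, so the reverse Fatou lemma moves the upper limit outside this integral. Fatou's lemma in $a$, followed by $M\to\infty$, then bounds the average risk below by the $\lambda_j$-weighted sum of the expressions (9). The supremum over $h$ is at least this average. Letting $\sigma\to\infty$ proves (4). ∎

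### Proof of Theorem 3

Part (i) follows from Theorem 1 and Lemmas A.5 and A.6, with $\varepsilon(\beta)=\frac12\zeta(\mathbb E\|BD\|_\Upsilon^2)$.

For part (ii), we use Blyth's (1951) method. Let $\chi\ge0$ be nonzero, Lipschitz and compactly supported, and let $\rho$ have density $\chi^2/\int\chi^2$. Convolution does not increase Fisher information, so $\operatorname{tr}F\le4\int\|\nabla\chi\|^2/\int\chi^2$. By (4) and (5), $\int\varepsilon\,d\rho\le2\sum_j\lambda_jb_j^\top Fb_j$. Therefore
$$
\int\varepsilon\chi^2\le8\Big(\sum_j\lambda_j\|b_j\|^2\Big)\int\|\nabla\chi\|^2.
$$
Take $\chi(\beta)=\min\{1,(2-\log\|\beta\|/\log M)_+\}$, which equals one for $\|\beta\|\le M$. The last integral is $2\pi/\log M$ if $r=2$, and at most $2/(M\log^2M)$ if $r=1$. Letting $M\to\infty$ gives $\int\varepsilon=0$. ∎

### Proof of Theorem 4

**Part (i).** For $\beta\in\mathcal E(c)$,
$$
\operatorname{tr}\Upsilon\Sigma\le\mathbb E\|D\|_\Upsilon^2\le(1+c)\operatorname{tr}\Upsilon\Sigma.
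$$
The linear step $S(D)=D/(1+c)$ therefore has $\Delta_S(\beta)\ge\Gamma/(1+c)$. Its projections onto balls of growing radius are bounded and continuous. They converge to it in mean square, uniformly over $\mathcal E(c)$. Theorem 1 and Lemma A.5 give $G^*(c)\ge\Gamma/(1+c)$.

For choice (a), we have $\gamma\le\operatorname{tr}\Upsilon\Sigma$, so Lemma A.6 gives
$$
\Delta_S(\beta)\ge\frac{\gamma^2}{2(1+c)\operatorname{tr}\Upsilon\Sigma}=\Big(1-\frac2k\Big)^2\frac\Gamma{1+c}.
$$

**Part (ii).** The matrices $V^{1/2}\Upsilon V^{1/2}$ and $V^{1/2}JV^{1/2}$ commute. Choose common orthonormal eigenvectors $e_j$, with respective eigenvalues $\lambda_j$ and $\kappa_j$, ordered so that $\kappa_j>0$ exactly when $j\le r$. Take $u_j=V^{-1/2}e_j$. The vectors $b_j$ are then orthogonal, with $\|b_j\|^2=\kappa_j$. Use $b_j/\sqrt{\kappa_j}$, $j\le r$, as the coordinate basis of $\mathbb R^r$.

The nonzero eigenvalues of $\Upsilon\Sigma$ are $4\lambda_j\kappa_j/(1+2\kappa_j)$. Let $w_j$ be these eigenvalues divided by their sum, so that $w_j\le1/k$. Since $u_j^\top HA^\top\beta=2b_j^\top\beta/(1+2\kappa_j)$,
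$$
\Gamma=\sum_{j\le r}\frac{2\lambda_j\kappa_j}{1+2\kappa_j},\qquad
\mathcal E(c)=\Big\{\beta:\sum_{j\le r}\frac{w_j\beta_j^2}{1+2\kappa_j}\le c\Big\}.
$$
For any $\rho$ supported on $\mathcal E(c)$, inequality (4) gives
$$
G^*(c)\le\sum_{j\le r}\frac{2\lambda_j\kappa_j}{1/F_{jj}+2\kappa_j}.\tag{10}
$$
If $c=0$, take $\rho$ to be the point mass at zero. Then $F=I_r$, and the result follows.

For $c>0$, put $\delta=2/\sqrt k$ and $\chi(\xi)=(1+\delta-\sum_jw_j\xi_j^2)_+$. Let $\xi$ have density proportional to $\chi^2\phi$. Let $\rho$ be the law of the vector with coordinates
$$
\beta_j=\xi_j\{c(1+2\kappa_j)/(1+\delta)\}^{1/2}.
$$
It is supported on $\mathcal E(c)$.

With norms in $L^2(\phi)$, the $j$th diagonal entry of the Fisher information of $\xi$ is $\|2\partial_j\chi-\xi_j\chi\|^2/\|\chi\|^2$. As $\chi$ is nonincreasing in $\xi_j^2$, Chebyshev's association inequality gives $\|\xi_j\chi\|\le\|\chi\|$. Also $\|\partial_j\chi\|\le2w_j\le2/k$, and $\|\chi\|\ge\int\chi\phi\ge\delta$. The entry is thus at most $\{1+4/(k\delta)\}^2=(1+\delta)^2$. The corresponding entry for $\rho$ is at most $1/s_j$, where
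$$
s_j=c(1+2\kappa_j)(1+\delta)^{-3}.
$$

The score of a sum of two independent vectors is the conditional expectation, given the sum, of any convex combination of their scores. Hence
$$
F_{jj}\le\min_{0\le z\le1}\{z^2/s_j+(1-z)^2\}=1/(1+s_j).
$$
Each denominator in (10) is therefore at least $(1+2\kappa_j)\{1+c(1+\delta)^{-3}\}$, which proves the claim. ∎

## Appendix C: Proofs of Preliminary Results

**Proof of Lemma A.1.** Put $Z=u^\top(h-X)\sim N(0,1)$. Then $X=h-Zv+X_\perp$, with $X_\perp$ independent of $Z$. If $\ell=0$ almost everywhere, or $\ell=1$ almost everywhere, then $\bar p(X)$ is uniform. Otherwise, condition on $X_\perp$ and define a finite function $\psi$ by
$$
\Phi\{\psi(z)\}=\int\ell(t)N(t;h-zv+X_\perp,V)\,dt.
$$
Regard $\ell$ as a test between two normal laws at Mahalanobis distance $|z-z'|$. The Neyman–Pearson lemma gives $\psi(z')\le\psi(z)+|z-z'|$, so $\psi$ is 1-Lipschitz. The same fact underlies randomized smoothing (Cohen et al., 2019).

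The event $\bar p(X)<\alpha$ is $Z\in E_-\cup E_+$, where
$$
E_-=\{z:\Phi(z)+\Phi(\psi(z))<\alpha\},\qquad E_+=\{z:\Phi(-z)+\Phi(-\psi(z))<\alpha\}.
$$
Each set has probability at most $\alpha$, so we may assume that both are nonempty. Take $z\in E_-$ and $z'\in E_+$. Since $\alpha<1$, we have $z+\psi(z)<0<z'+\psi(z')$. The map $z\mapsto z+\psi(z)$ is nondecreasing, so $z<z'$.

Consequently $\psi(z')-\psi(z)\le z'-z$, which can be written as
$$
\{\psi(z)+z'\}+\{-\psi(z')-z\}\ge0.
$$
If the first term is nonnegative, then $\Phi(z)+\Phi(-z')\le\Phi(z)+\Phi(\psi(z))<\alpha$. If the second is nonnegative, then $\Phi(z)+\Phi(-z')\le\Phi(-\psi(z'))+\Phi(-z')<\alpha$. As $z$ and $z'$ were arbitrary,
$$
\Pr(Z\in E_-\cup E_+)\le\Phi(\sup E_-)+\Phi(-\inf E_+)\le\alpha.\qquad∎
$$

**Proof of Lemma A.2.** Put $\epsilon_n=\int_0^1\{\sup_yP_n(p_n<\alpha)-\alpha\}_+\,d\alpha$. This tends to zero by dominated convergence. For fixed $y$ and an event $E$ of $P_n$-probability $e$,
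$$
\mathbb E(p_n1_E\mid y)\ge\int_0^e\{e-P_n(p_n<\alpha)\}\,d\alpha\ge e^2/2-\epsilon_n.
$$
Take $E=\{\Lambda_n>s\}$. Then $e^2$ is the conditional probability that both $\Lambda_n(x,y)$ and $\Lambda_n(x',y)$ exceed $s$. Integrating over $s\in(0,M)$ and over $y$ gives
$$
\mathbb E(p_n\Lambda_n)\ge\tfrac12\mathbb E\min\{\Lambda_n(x,y),\Lambda_n(x',y),M\}-M\epsilon_n.
$$
Let $n\to\infty$ and then $M\to\infty$. ∎

**Proof of Lemma A.3.** Define $s$ by $c_+/c_-=e^{2as}$. Put $U=Z+s$, and let $U'=Z'+s$ be an independent copy. Then $L_+>L_-$ exactly when $U>0$, and $\Lambda$ is a constant multiple of $\sinh(a|U|)$. The left side of the identity is therefore
$$
\mathbb E\left[\min(L_+,L_-)+\tfrac12\Lambda\,1\{|U|<|U'|\}\right].
$$
Let $q=\frac121\{U>U'\}+\frac121\{U+U'>0\}$. Checking the cases $U>|U'|$, $U<-|U'|$ and $|U|<|U'|$ shows that the integrand equals $qL_-+(1-q)L_+$ almost surely.

Weighting by $L_\pm/c_\pm$ changes the law of $Z$ to $N(\pm a,1)$. The first indicator thus contributes $\frac12(c_++c_-)\Phi(-a/\sqrt2)$. The second contributes
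$$
\frac12\int_{-2s}^\infty c_-\widetilde\phi(z+a)\,dz+\frac12\int_{-\infty}^{-2s}c_+\widetilde\phi(z-a)\,dz.
$$
This is the stated integral, because $c_-\widetilde\phi(z+a)<c_+\widetilde\phi(z-a)$ exactly when $z>-2s$. ∎

**Proof of Lemma A.4.** A change of variables shows that the left side equals
$$
\frac14\iint|s-s'|\min\{f(s),f(s')\}\,ds\,ds'=\frac14\int_0^\infty\iint_{\{f>l\}^2}|s-s'|\,ds\,ds'\,dl.
$$
Among sets of given measure, an interval minimizes the inner double integral. The expression is thus at least
$$
\frac1{12}\int_0^\infty|\{f>l\}|^3\,dl=\int s^2f^*(s)\,ds,
$$
where $f^*$ is the symmetric decreasing rearrangement of $f$. By the Cramér–Rao inequality, this is at least $1/I(f^*)$. Symmetric decreasing rearrangement does not increase the $L^2$ norm of the derivative of a nonnegative $H^1$ function (Lieb and Loss, 2001, Lemma 7.17). Applied to $\sqrt f$, this gives $I(f^*)\le I(f)$. ∎

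**Proof of Lemma A.5.** By contiguity, (2) holds under $Q_n^{Ah+\beta}$. By Le Cam's third lemma, $(X_n,W_n)\Rightarrow(X,W)$, where $X\sim N(h,V)$ and $W\sim N(Ah+\beta,I_r)$ are independent.

Since $S_n$ is bounded, Assumption 1 allows us to replace $\Pi_{\rm cut}$ by $N(X_n,V)$ in the posterior loss and mean, with error $o_p(1)$. Tightness of $X_n$ and (2) then allow us to replace $S_n$ by $S\{D(t,W_n)\}$. The resulting expressions are continuous in $(X_n,W_n)$. Their trimmed expectations converge, and monotone convergence removes the trimming.

Let $T\mid X,W\sim N(X,V)$ and $D=HA^\top(W-AT)$. Then $T\sim N(h,2V)$, independently of $W$, and
$$
R(\Pi^S;h,\beta)=\tfrac12\mathbb E\|T-h\|_\Upsilon^2+\tfrac12\mathbb E\|T+S(D)-h\|_\Upsilon^2.
$$
We have $\mathbb ED=\mu$, together with
$$
\operatorname{Var}D=H(J+2JVJ)H=\Sigma,\qquad\operatorname{Cov}(D,T)=-2HJV=-\Sigma.
$$
Thus $(T-h)+(D-\mu)$ is centered and independent of $D$. Expanding the square gives the formula for $R$.

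The limiting posterior mean is $X+\frac12\mathbb E\{S(D)\mid X,W\}$. Since $\mathbb E(X-h\mid T,W)=(T-h)/2$, Jensen's inequality bounds its risk by
$$
\operatorname{tr}\Upsilon V+\tfrac12\mathbb E\{(T-h)^\top\Upsilon S(D)\}+\tfrac14\mathbb E\|S(D)\|_\Upsilon^2=\operatorname{tr}\Upsilon V-\tfrac12\Delta_S(\beta).\qquad∎
$$

**Proof of Lemma A.6.** Put $e=\Upsilon^{1/2}BD$ and $C=\Upsilon^{1/2}B\Sigma\Upsilon^{1/2}$. Under choice (b), $C$ is an orthogonal projection of rank $r$. Under both choices, $C$ is symmetric and positive semidefinite, and $\gamma=\operatorname{tr}C-2\lambda_{\max}(C)$.

The step is Lipschitz, and $\Pr(\|e\|^2=\gamma)=0$. Stein's identity therefore expresses $2\Delta_S(\beta)$ as the expectation of
$$
\begin{cases}
2\operatorname{tr}C-\|e\|^2,&\|e\|^2\le\gamma,\\[4pt]
\dfrac{2\gamma\operatorname{tr}C-\gamma^2}{\|e\|^2}-\dfrac{4\gamma\,e^\top Ce}{\|e\|^4},&\|e\|^2>\gamma.
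\end{cases}
$$
In both cases this is at least $\zeta(\|e\|^2)$. The function $\zeta$ is convex, so Jensen's inequality completes the proof. ∎
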